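# Webs of Lies: Which Belief Frames Have Unstable Formulas?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula is unstable if, in some model, announcing it again and again makes its truth value switch infinitely often. Ågotnes, van Ditmarsch and Wang gave examples on frames shaped like a spider with ever longer legs. We ask which frames allow this behaviour. For finitely many agents with transitive and euclidean relations, in the language without common belief, a frame has an unstable formula if and only if it contains an infinite spider. On every such frame one formula, depending only on the set of agents, realizes all infinite sequences of truth values. On frames without a spider with $m$ legs of length $m$, a fixed formula switches at most $2^{2^{O(m^3)}}$ times, and there is a formula that switches $2^{2^{\Omega(m)}}$ times on two-agent S5 frames of this kind. Finally, every consistent normal extension of multi-agent K45, Kripke complete or not, either realizes all sequences or bounds the number of switches of each formula.

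## 1 Introduction

> *In Lewis Carroll's* The Hunting of the Snark, *the Bellman lands his crew and declares the spot to be just the place for a Snark. He offers no evidence. He says it a second time, and then a third, and considers the matter settled: "What I tell you three times is true."*

Repetition can indeed make a sentence true, if the sentence is about the beliefs of those who hear it. But the Bellman has no guarantee that it stays true when he says it a fourth time. In the logic of believed announcements (Gerbrandy and Groeneveld, 1997), Ågotnes, van Ditmarsch and Wang (2018, Propositions 7 and 8) showed that the successive truth values of a repeated announcement can form any infinite binary sequence, even for agents with consistent and introspective beliefs.

Their models share one design. A root sees branches of unbounded length, every announcement shortens each branch, and the root reads the next truth value from the branch that is about to disappear. Only the valuation depends on the sequence. So this is really a result about a frame, and it invites a question: *which frames can do this?*

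One might expect many unrelated mechanisms, since the announced formula is arbitrary. One might also expect frames that allow some oscillations but not others. We show that for introspective agents neither happens. A frame that allows any infinite oscillation contains a spider like that of the original example, and a frame that contains such a spider allows all oscillations. We also measure how long a formula can keep switching when only small spiders are present. The answer is doubly exponential in a polynomial of their size.

The closest earlier work is by Yamada. He classifies the valid patterns of truth values (2026a), and gives conditions on a fixed formula under which its iteration stabilizes on all models (2026b, 2027). On the side of the structure, he proves that image-finiteness is *sufficient* for truth values to converge and for the iteration to stop by stage $\omega$ (2026b, Theorem 24; 2027, Lemma 17). Our condition is necessary and sufficient for both properties on belief frames, and it allows infinite branching. Oscillation under other updates was studied by Sadzik (2006), Baltag and Smets (2009), and Klein and Rendsvig (2017). We know of no earlier characterization of the frames with unstable formulas, or of bounds on switching in terms of an excluded substructure.

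Section 2 recalls the logic. Section 3 defines spiders and states the main results. Section 4 obtains all sequences from a spider, and Section 5 proves stability in its absence. Section 6 counts switches. Section 7 passes from frames to logics, Section 8 treats knowledge, and Section 9 discusses the limits of the results.

## 2 Believed announcements and their iteration

Fix a set $A$ of $n\geq1$ agents and a countably infinite set of atoms.

**Definition 1 (Language and structures).** Formulas are given by
$$\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi) \mid \Box_a\varphi \mid [\varphi]\varphi ,$$
with the usual abbreviations. A *frame* $F=(S,R)$ has a set $S$ of states and a relation $R_a$ for each agent. We write $R_a(s)$ for the set of $a$-successors of $s$. A *model on $F$* adds a valuation $V$. A *belief frame* is a frame whose relations are transitive and euclidean.

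Belief frames are thus the K45 frames, and they include the KD45 and S5 frames. In a belief frame,
$$u\in R_a(s)\quad\text{implies}\quad R_a(u)=R_a(s). \tag{1}$$

**Definition 2 (Announcement).** The clauses for atoms, connectives and boxes are standard. We put $M,s\models[\varphi]\psi$ iff $M|\varphi,s\models\psi$, where $M|\varphi$ results from $M$ by deleting all arrows into states at which $\varphi$ is false.

Every formula is equivalent, on all models, to an announcement-free formula with no new atoms. In proofs we therefore assume that formulas are announcement-free. For a set $Q$ of atoms, a *$Q$-bisimulation* is a bisimulation that need only respect the atoms in $Q$. For bisimulations and canonical models see Blackburn et al. (2001).

Given $M$ and $\varphi$, let $M_0=M$ and $M_{t+1}=M_t|\varphi$. The relations of $M_t$ are $R_a\cap(S\times S_t)$, where
$$S_0=S,\qquad S_{t+1}=\{s\in S_t : M_t,s\models\varphi\}.$$
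A state is *alive* at time $t$ if it is in $S_t$, and it *dies* at time $t$ if it is in $S_t\setminus S_{t+1}$. Formulas can still be evaluated at dead states. The model $M_\omega$ has the relations $R_a\cap(S\times S_\omega)$, where $S_\omega=\bigcap_t S_t$.

**Definition 3 (Traces and switches).** The *trace* of $\varphi$ at $(M,s)$ is the binary sequence $\sigma_0\sigma_1\dots$ with $\sigma_t=1$ iff $M_t,s\models\varphi$. A *switch* is a time $t$ with $\sigma_t\neq\sigma_{t+1}$. The formula $\varphi$ is *$\sigma$-satisfiable on $F$* if $\sigma$ is its trace at some state of some model on $F$. It is *unstable on $F$* if this holds for some $\sigma$ with infinitely many switches.

The last two notions are those of Ågotnes et al. (2018), restricted to one frame. We do not impose their additional condition of believability.

## 3 Frames and instability

### 3.1 What is a spider?

Ordinary paths are a poor measure of length in a belief frame. An infinite equivalence class contains paths of every length, although a single agent's iterated beliefs never get beyond the first step. We therefore allow a path to use each information set only once.

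**Definition 4 (Cells and chains).** A *cell* of a frame is a pair $(a,R_a(s))$. Its *members* are the states in $R_a(s)$. The *incidence graph* has the states and the cells as vertices. It has a directed edge from each state $s$ to each cell $(a,R_a(s))$, and from each cell to each of its members. A *path* is a directed path in this graph without repeated vertices. A *chain of length $k$* is a path
$$x_1\,c_1\,x_2\,c_2\cdots c_{k-1}\,x_k$$
with $k$ states $x_i$ and $k-1$ cells $c_i$.

**Definition 5 (Spiders).** A *spider* consists of a cell, its *hub*, and a family of pairwise vertex-disjoint chains, its *legs*, whose first states are members of the hub. An *$m$-spider* has $m$ legs of length $m$. An *infinite spider* has legs of unbounded length.

The frame may have any further arrows within and between the legs. By discarding and shortening legs, we can arrange that an infinite spider has exactly one leg of each positive length, and that its legs avoid a given state.

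The KD45 frame of Ågotnes et al. (2018, Section 5.3) contains an infinite spider. So does the frame on $\mathbb N\times\mathbb N$ in which each of two agents knows one coordinate. A frame whose cells are finite contains none. Neither does a single-agent belief frame, since by (1) its chains have length at most two.

### 3.2 Overview of results

Take atoms $h$, $r$, $p_i$ and $q_{a,i}$, for $a\in A$ and $0\leq i\leq 2n$, and define
$$\delta=\bigvee_{a,i}(q_{a,i}\wedge\Diamond_a p_i),\qquad \beta=\bigvee_a\Diamond_a(h\wedge\neg\delta),\qquad \upsilon=(\neg r\wedge\delta)\vee(r\wedge\beta).$$
Under the intended valuations, $\delta$ says that the next state on my leg is alive, and $\beta$ says that some leg is down to its first state.

**Proposition 6 (Characterization).** *For a belief frame $F$ the following are equivalent.*

- (a) *Some formula is unstable on $F$.*
- (b) *The formula $\upsilon$ is $\sigma$-satisfiable on $F$ for every $\sigma\in\{0,1\}^\omega$.*
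- (c) *$F$ contains an infinite spider.*
- (d) *There are a model $M$ on $F$ and a formula $\varphi$ with $M_\omega|\varphi\neq M_\omega$.*
- (e) *There are a model on $F$, a finite set $Q$ of atoms, and a cell that meets infinitely many $Q$-bisimilarity classes.*

*Proof.* Clearly (b) implies (a). Section 4 shows that (c) implies (b) and (d). Section 5 shows that each of (a) and (d) implies (e), and that (e) implies (c). ∎

**Proposition 7 (Upper bound).** *Let $m\geq1$. On any frame without an $m$-spider, every trace of an announcement-free formula with $\ell$ subformulas has at most*
$$(n+2m^2)^{2\ell}\cdot 2^{2^{10\ell m^3}}$$
*switches.*

*Proof.* See Section 6.1. ∎

**Proposition 8 (Lower bound).** *There is a two-agent formula $\chi$ such that, for every $k\geq1$, it has a trace with at least $2^{2^k}$ switches on a finite S5 frame with no chain of length $2k+3$, and hence with no $(2k+3)$-spider.*

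*Proof.* See Section 6.2. ∎

For a normal modal logic $\Lambda$, a *$\Lambda$-model* is a model in which all theorems of $\Lambda$ are true at all states.

**Proposition 9 (Dichotomy for logics).** *Let $\Lambda$ be a consistent normal modal logic containing the axioms 4 and 5 for each agent. Exactly one of the following holds.*

- (i) *Every $\sigma\in\{0,1\}^\omega$ is a trace of $\upsilon$ in a $\Lambda$-model.*
- (ii) *There is a constant $C$ such that, in $\Lambda$-models, every trace of an announcement-free formula with $\ell$ subformulas has at most $2^{2^{C\ell}}$ switches.*

*Proof.* See Section 7. ∎

## 4 A spider gives every sequence

As in the construction of Ågotnes et al., we let the legs shrink by one state per round. The new difficulty is that a state may see many states on other legs, or on its own leg, and must pick out its successor using finitely many atoms. Introspection makes this possible.

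Let $X$ be the set of states on a family of disjoint chains. If $x\in X$ is not last on its chain, write $c_x$ for the cell that follows it, $a_x$ for the agent of that cell, and $x^+$ for the next state.

**Lemma 10.** *In a belief frame there is a colouring $\kappa:X\to\{0,\dots,2n\}$ such that, whenever $x^+$ is defined, it is the only member of $c_x$ in $X$ with colour $\kappa(x^+)$.*

*Proof.* Draw an arc from $y$ to $x^+$ whenever $y\in X$ is a member of $c_x$ other than $x^+$. By (1), a state is a member of at most $n$ cells. Each cell equals $c_x$ for at most one $x$. So at most $n$ arcs leave any state.

Every finite non-empty subset of $X$ therefore contains a state with at most $2n$ neighbours in that subset. By induction on size, every finite subset has a proper colouring with $2n+1$ colours. A graph is colourable with a given finite number of colours if all its finite subgraphs are (de Bruijn and Erdős, 1951). Any such colouring of $X$ is as required. ∎

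The next definition is slightly more general than we need here, so that we can use it again in Section 7.

**Definition 11 (Countdown).** A *countdown* in a model is a partial function $\rho:S\to\mathbb N$ such that, for every $u$ in its domain:

- $r$ is false at $u$;
- if $\rho(u)=0$, no $q_{a,i}$ is true at $u$;
- if $\rho(u)>0$, exactly one $q_{a,i}$ is true at $u$, the set $R_a(u)\cap V(p_i)$ is non-empty, and $\rho$ is defined and equal to $\rho(u)-1$ throughout that set.

**Lemma 12.** *Let $\rho$ be a countdown in $M$, and iterate a formula $\varphi$ for which $\neg r\to(\varphi\leftrightarrow\delta)$ is valid.*

1. *For $u$ in the domain of $\rho$, we have $M_t,u\models\delta$ iff $t<\rho(u)$. Hence $u$ dies at time $\rho(u)$.*
2. *Suppose that $\rho$ is defined on $V(h)$ and that $\rho[V(h)]=\rho[V(h)\cap R_a(s)]$ for some $a$. Then $M_t,s\models\beta$ iff $t\in\rho[V(h)]$.*

*Proof.* We prove the first item by induction on $\rho(u)$. If $\rho(u)=0$, then $\delta$ is always false at $u$. Otherwise $\delta$ holds at $u$ at time $t$ iff some state of $R_a(u)\cap V(p_i)$ is then alive. By the induction hypothesis this means $t\leq\rho(u)-1$.

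It follows that a state $u\in V(h)$ is alive and falsifies $\delta$ exactly at time $\rho(u)$. This gives the second item. ∎

*Proof that (c) implies (b).* Let $(a,R_a(s))$ be the hub of an infinite spider with one leg of each length, none containing $s$. Given $\sigma$, keep the leg of length $t+1$ iff $\sigma_t=1$. Let $X$ be the set of states on the legs kept, and take $\kappa$ from Lemma 10. Define a valuation as follows:

- $r$ is true at $s$;
- $h$ is true at the first state of each leg kept;
- $p_{\kappa(x)}$ is true at $x$, for $x\in X$;
- $q_{a_x,\kappa(x^+)}$ is true at $x$, whenever $x^+$ is defined.

Atoms are false in all other cases. Let $\rho(x)$ be the number of states after $x$ on its leg. By the choice of $\kappa$, this is a countdown. Its values on $V(h)$ are exactly the $t$ with $\sigma_t=1$, and $V(h)\subseteq R_a(s)$. Since $\upsilon$ agrees with $\beta$ at $s$, Lemma 12 shows that its trace there is $\sigma$. ∎

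*Proof that (c) implies (d).* Choose $s$ to be a member of the hub. By (1), the hub is then $(a,R_a(s))$ for its agent $a$, and $s\in R_a(s)$. Take legs of all lengths avoiding $s$, define the valuation as above, and announce
$$\varphi=(\neg r\wedge\delta)\vee(r\wedge\Diamond_a h).$$
By Lemma 12, some $h$-state is alive at each finite time, but none belongs to $S_\omega$. So $s\in S_\omega$ and $M_\omega,s\not\models\varphi$. One more announcement deletes the loop at $s$. ∎

## 5 Frames without infinite spiders

In this section the frame need not be a belief frame. We first show that, without a spider, all long paths from a cell pass through a finite set.

**Definition 13 (Guard).** A *$k$-guard* of a cell $c$ is a set $Z$ of vertices, not containing $c$, such that every path from $c$ that avoids $Z$ has at most $k$ vertices.

**Lemma 14.** *If $c$ is not the hub of an infinite spider, it has a finite $k$-guard for some $k$. If $c$ is not the hub of an $m$-spider, it has a $(2m-1)$-guard of size at most $(m-1)(2m-1)$.*

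*Proof.* Choose pairwise disjoint chains starting at members of $c$ for as long as possible. For the first claim, choose them of lengths $1,2,3,\dots$, and let $m$ be the length at which this fails. For the second, choose them all of length $m$, so that at most $m-1$ are chosen.

Let $Z$ consist of the vertices of the chosen chains, except $c$. A path from $c$ with $2m$ vertices that avoided $Z$ would consist of $c$ followed by a chain of length $m$ disjoint from all those chosen. There is no such chain. ∎

The next proof uses the familiar device of unfolding a graph into a tree with back edges. Similar counting of types is standard for graphs of bounded treedepth; see Eiben et al. (2023) for an application to dynamical systems.

**Lemma 15.** *If a cell $c$ has a finite $k$-guard $Z$, then for every valuation and every finite set $Q$ of atoms, $c$ meets only finitely many $Q$-bisimilarity classes.*

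*Proof.* Label each state by the atoms of $Q$ true at it, and each cell by its agent. A label-preserving bisimulation of the incidence graph restricts to a $Q$-bisimulation of the model.

Consider the paths $\pi=v_0\dots v_j$ from $v_0=c$ that avoid $Z$. By downward recursion on their length, let the *code* of $\pi$ consist of:

- the label of $v_j$;
- the set of $z\in Z$ with an edge $v_j\to z$;
- the set of $i\leq j$ with an edge $v_j\to v_i$;
- the set of codes of the paths $\pi w$ that avoid $Z$.

These paths have at most $k$ vertices. So the recursion is well founded and, by downward induction, there are only finitely many codes.

Relate every vertex to itself. Also relate the last vertices of two such paths $\pi=v_0\dots v_j$ and $\pi'=v'_0\dots v'_j$ whenever $v_0\dots v_i$ and $v'_0\dots v'_i$ have equal codes for all $i\leq j$. This relation is symmetric and preserves labels. To see that it is a bisimulation, consider an edge $v_j\to w$.

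- If $w\in Z$, there is also an edge $v'_j\to w$.
- If $w=v_i$, there is an edge $v'_j\to v'_i$, and $v_i$ is related to $v'_i$.
- Otherwise $\pi w$ is a path avoiding $Z$. Some $\pi'w'$ has the same code, and then $w$ is related to $w'$.

In particular, members $u,u'$ of $c$ outside $Z$ are $Q$-bisimilar if the paths $cu$ and $cu'$ have the same code. There are finitely many codes, and $Z$ is finite. ∎

Lemmas 14 and 15 show that (e) implies (c). The remaining step is the argument for image-finite models (Yamada, 2027, Lemma 17), carried out up to bisimilarity. We allow the announcement to vary, with $M_{t+1}=M_t|\varphi_t$ and with $S_t$ and $M_\omega$ defined accordingly.

**Lemma 16.** *Suppose that each cell of $M$ meets finitely many $Q$-bisimilarity classes, and that $\psi,\varphi_0,\varphi_1,\dots$ only use atoms in $Q$. For every state $s$ and all sufficiently large $t$, we have $M_t,s\models\psi$ iff $M_\omega,s\models\psi$.*

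*Proof.* By induction on $t$, the set $S_t$ is a union of $Q$-bisimilarity classes of $M$, and $Q$-bisimilarity in $M$ is a $Q$-bisimulation on $M_t$.

Let $d$ be the modal depth of $\psi$. Bisimilar states have successors in the same classes. So, by induction on $d$, the states reachable from $s$ in at most $d$ steps in $M$ lie in finitely many classes. Each class dies at most once. For large $t$, therefore, $S_t$ and $S_\omega$ agree on these states, and this determines the value of $\psi$ at $s$. ∎

*Proof that each of (a) and (d) implies (e).* Suppose that (e) fails. For any $M$ and $\varphi$, apply Lemma 16 with $\psi=\varphi_t=\varphi$. Every trace is eventually constant, so (a) fails. A state in $S_\omega$ satisfies $\varphi$ at all finite times, and hence in $M_\omega$. So $M_\omega|\varphi=M_\omega$, and (d) fails. ∎

This completes the proof of Proposition 6.

## 6 How often can a formula switch?

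### 6.1 The upper bound

Counting the codes in Lemma 15 gives only a tower of exponentials. To do better we use the fact that the *same* formula is announced each time: a part of the model that has ignored its surroundings once will ignore the same surroundings again, unless it has changed in the meantime. For a particular process of opinion diffusion, a bound on duration in terms of treedepth was given by Knop et al. (2021). Here the process is given by an arbitrary formula.

Fix a model $M$ and an announcement-free $\varphi$ with $\ell$ subformulas. The *signal* of a state at time $t$ records whether it is alive and which subformulas are true at it in $M_t$. The signal of a cell records which subformulas are true in $M_t$ at all its living members. Each vertex has at most $2^{\ell+1}$ possible signals. For a set $Y$ of vertices, let $D(Y)$ be the set of times at which some state in $Y$ dies.

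**Lemma 17.** *Suppose that every edge leaving $Y$ ends in $B$, and that each vertex of $B$ has the same signal at times $t<t'$. If $t'\in D(Y)$, then $D(Y)$ meets $[t,t')$.*

*Proof.* Suppose not. Then the same states of $Y\cup B$ are alive at $t$ and at $t'$. We show by induction on the subformula $\theta$ that every vertex of $Y\cup B$ records the same about $\theta$ at both times.

For vertices of $B$ this is assumed. For a state in $Y$, the atomic and Boolean cases are immediate. The value of $\Box_a\theta'$ is what its $a$-cell records about $\theta'$, and that cell is in $Y\cup B$. Once the claim about $\theta$ holds for states, it holds for the cells in $Y$, because their members are in $Y\cup B$.

The state of $Y$ that dies at $t'$ is therefore alive and falsifies $\varphi$ already at $t$. So it dies at $t$, a contradiction. ∎

The next bound is independent of the number of sets involved. The decomposition in its proof is known in combinatorics on words as the arch factorization (Hébrard, 1991).

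**Lemma 18.** *Let $\alpha_0,\alpha_1,\dots$ take at most $K$ values. Let $(D_j)$ be a family of subsets of $\mathbb N$, each of size at most $N$. Suppose that $D_j$ meets $[t,t')$ whenever $t<t'$, $\alpha_t=\alpha_{t'}$ and $t'\in D_j$. Then $|\bigcup_jD_j|<(N+1)^K$.*

*Proof.* Let $J$ be a finite set of consecutive elements of $\bigcup_jD_j$ on which $\alpha$ takes at most $k$ values. It suffices to show that $|J|<(N+1)^k$. We use induction on $k$. For $k=0$ the set $J$ is empty.

For $k>0$, cut $J$ from left to right into shortest blocks on which $\alpha$ takes every value that it takes on $J$. The last block may be incomplete.

Suppose that there are more than $N$ blocks, and choose a set $D_j$ that meets block $N+1$. As $|D_j|\leq N$, it misses one of the first $N$ blocks, and these are complete. Let $t'$ be the first element of $D_j$ after the missed block. Then $t'\in J$, so that block contains a $t$ with $\alpha_t=\alpha_{t'}$. But $D_j$ does not meet $[t,t')$, contrary to the assumption.

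So there are at most $N$ blocks. On a block without its last element, $\alpha$ takes at most $k-1$ values. By induction each block has at most $(N+1)^{k-1}$ elements. Hence $|J|\leq N(N+1)^{k-1}<(N+1)^k$. ∎

*Proof of Proposition 7.* Let $c$ be a cell, and take its $(2m-1)$-guard $Z$ from Lemma 14. Consider the paths $\pi$ from $c$ that avoid $Z$. Together, $Z$ and any one such path have at most $2m^2$ vertices. These have at most
$$K=2^{2(\ell+1)m^2}$$
combinations of signals.

Let $Y(\pi)$ be the set of vertices reachable from the last vertex $v$ of $\pi$ without entering $Z$ or the earlier vertices of $\pi$. Then
$$Y(\pi)=\{v\}\cup\bigcup_w Y(\pi w),$$
where $\pi w$ ranges over the one-vertex extensions of $\pi$ that avoid $Z$. Every edge leaving $Y(\pi w)$ ends in $Z$ or on $\pi$.

We claim that if $\pi$ has $2m-1-i$ vertices, then
$$|D(Y(\pi))|<2^{(K+1)^i}.$$
For $i=0$ there are no extensions, and $|D(\{v\})|\leq1$. For the step from $i$ to $i+1$, let $\alpha_t$ list the signals on $Z$ and $\pi$ at time $t$. By Lemma 17 and the induction hypothesis, the sets $D(Y(\pi w))$ satisfy the assumptions of Lemma 18 with $N+1=2^{(K+1)^i}$. Their union has fewer than $2^{K(K+1)^i}$ elements. The vertex $v$ adds at most one, which proves the claim.

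Since $K+1\leq2^{5\ell m^2}$, the claim for the one-vertex path gives $|D(Y(c))|\leq E$, where $E=2^{2^{10\ell m^3}}$.

Now put $Y_c=Y(c)$ and $Z_c=Z$. For a state $u$, put $Y_u=\{u\}$ and let $Z_u$ consist of the $n$ cells $(a,R_a(u))$. For every vertex $v$ we then have:

- $v\in Y_v$, and every edge leaving $Y_v$ ends in $Z_v$;
- $|D(Y_v)|\leq E$ and $|Z_v|<n+2m^2$.

Let $B_k(v)$ be the set of vertices reachable from $v$ along at most $k$ edges. Then
$$B_{k+1}(v)\subseteq Y_v\cup\bigcup_{z\in Z_v}B_k(z),$$
and induction gives $|D(B_k(v))|\leq(n+2m^2)^kE$.

Finally, $\varphi$ has modal depth at most $\ell$. Its value at $s$ is therefore determined by which states of $B_{2\ell}(s)$ are alive. So every switch at $s$ belongs to $D(B_{2\ell}(s))$, and the bound follows. ∎

### 6.2 A slow formula

Applied to an $m$-spider, the construction of Section 4 gives only about $m$ switches. For Proposition 8 we make the branches of a tree wait for one another. We first describe a process on trees and then express it by a formula.

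Consider finite rooted trees whose non-root nodes are white or black. A *queue* is the set of all children of one node that have one given colour. The *key* of a node is the pair consisting of its number of white children and its number of black children. A tree is *sorted* if the members of each queue have pairwise different keys. In a sorted tree each queue contains at most one leaf.

Let $f_0=1$ and $f_{k+1}=(f_k+1)^2$, so that $f_k\geq2^{2^k}$ for $k\geq1$. For each $j\leq f_k$ and either colour, there is a sorted tree of height at most $k+1$ whose root has exactly $j$ children, all of that colour. For $k=0$ this is clear. For $k+1$, choose $j$ different pairs in $\{0,\dots,f_k\}^2$. Realize each pair as the key of a node, by merging the roots of two trees given by the induction hypothesis. Then make these $j$ nodes the children of a new root.

In one *round* we apply the following rules simultaneously.

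- **Rule 0.** Delete any leaf that is a child of the root.
- **Rule 1.** For each queue: if every member has a white leaf child, delete these leaves.
- **Rule 2.** For each queue: if every member without white children has a black leaf child, delete the black leaf children of those members.

**Lemma 19.** *Start with a sorted tree whose root has $f$ children, all white. As the rounds proceed, the root has a leaf child at exactly $f$ times, no two of them consecutive.*

*Proof.* The tree stays sorted. Indeed, for a given queue at most one of Rules 1 and 2 deletes anything. Rule 1 subtracts $(1,0)$ from the keys of all its members. Rule 2 subtracts $(0,1)$ from all keys with first component zero and leaves the others alone. Both operations keep different keys different.

Next, if a queue is non-empty and contains no leaf, then some node below one of its members is deleted in this round. We use induction on the greatest height of its members.

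- Suppose that all members have white children. Either Rule 1 applies, or some member has a non-empty white queue without a leaf.
- Suppose that some members have no white children. These all have black children. Either Rule 2 deletes a node, or one of them has a non-empty black queue without a leaf.

In each case the induction hypothesis covers the second alternative.

The tree thus shrinks in every round until only the root is left. The children of the root disappear by Rule 0, one at a time, each in the first round in which it is a leaf. In such a round neither Rule 1 nor Rule 2 applies to their queue, because it contains a leaf. The other keys in that queue do not change, so it contains no leaf at the next time. ∎

*Proof of Proposition 8.* Take a sorted tree of height at most $k+1$ whose root has $f_k$ children, all white. Its nodes are the states. The *family* of a node consists of that node and its children. The equivalence classes of agent $a$ are the families of the nodes of even depth. Those of agent $b$ are the families of the nodes of odd depth, and the singleton of the root.

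With directions ignored, the incidence graph is a tree in which every state is within $2k+1$ edges of the family of the root. So a chain has at most $4k+2$ edges, and its length is at most $2k+2$.

Let $e$ be true at the nodes of even depth, $p$ at the white nodes, $q$ at the children of the root, and $r$ at the root. Define
$$\begin{aligned}
\mathsf{down}\,\psi&=(e\wedge\Diamond_a(\neg e\wedge\psi))\vee(\neg e\wedge\Diamond_b(e\wedge\psi)),\\
\mathsf{up}\,\psi&=(e\wedge\Diamond_b(\neg e\wedge\psi))\vee(\neg e\wedge\Diamond_a(e\wedge\psi)),\\
\mathsf{side}\,\psi&=(e\wedge\Diamond_b(e\wedge\psi))\vee(\neg e\wedge\Diamond_a(\neg e\wedge\psi)),\\
\mathsf{all}\,\psi&=(p\to\neg\mathsf{side}(p\wedge\neg\psi))\wedge(\neg p\to\neg\mathsf{side}(\neg p\wedge\neg\psi)).
\end{aligned}$$
The first says that $\psi$ holds at some living child. At a non-root node, the others say that $\psi$ holds at its living parent, at some living sibling (possibly the node itself), and at all living members of its queue. Now put
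$$\begin{aligned}
\mathit{leaf}&=\neg\mathsf{down}\,\top,\\
\mathit{one}&=\mathsf{all}\,\mathsf{down}(p\wedge\mathit{leaf}),\\
\mathit{two}&=\neg\mathsf{down}\,p\wedge\mathsf{all}\,\big(\mathsf{down}\,p\vee\mathsf{down}(\neg p\wedge\mathit{leaf})\big),\\
\mathit{go}&=\mathit{leaf}\wedge\big(q\vee(p\wedge\mathsf{up}\,\mathit{one})\vee(\neg p\wedge\mathsf{up}\,\mathit{two})\big),\\
\chi&=(r\wedge\mathsf{down}\,\mathit{leaf})\vee(\neg r\wedge\neg\mathit{go}).
\end{aligned}$$

The three disjuncts in $\mathit{go}$ express Rules 0, 1 and 2. It does not matter whether the root is alive: it is only consulted through $\mathsf{up}$ at its own children, and there $q$ makes $\mathit{go}$ equivalent to $\mathit{leaf}$.

By induction on $t$, the root and the living non-root states after $t$ announcements of $\chi$ form the tree obtained after $t$ rounds. So $\chi$ holds at the root exactly when the root has a leaf child. By Lemma 19, its value switches from true to false $f_k\geq2^{2^k}$ times. ∎

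## 7 Logics of belief

A logic need not be valid on its canonical frame, so we cannot put an arbitrary valuation on a spider found there. We use definable approximations of its states instead.

*Proof of Proposition 9.* The two alternatives clearly exclude each other. The frame $F$ of the canonical model of $\Lambda$ is a belief frame, because 4 and 5 are canonical. Every pointed $\Lambda$-model satisfies the same formulas as some state of the canonical model. It then has the same traces, since a trace of $\varphi$ is determined by the formulas $[\varphi]^t\varphi$, with $t$ announcements. So if $F$ has no $m$-spider for some $m$, Proposition 7 gives (ii).

Suppose that $F$ has an $m$-spider for every $m$. Fix $\sigma$ and $m$, and take an $(m+1)$-spider with hub $(a,R_a(s))$. At least $m$ of its legs avoid $s$. For each $t<m$ with $\sigma_t=1$, keep a different one of these legs and shorten it to length $t+1$. Define $X$, $\kappa$, $\rho$ and the values of atoms on $X\cup\{s\}$ as in Section 4. The set $X$ is now finite.

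We choose sets $U_x\ni x$, for $x\in X\cup\{s\}$, that are definable in the canonical model and satisfy the following conditions.

1. The sets $U_x$ are pairwise disjoint.
2. For every agent $b$, if $y\notin R_b(x)$, then no $R_b$-arrow leads from $U_x$ to $U_y$.
3. If $x^+$ is defined, every state in $U_x$ has an $a_x$-successor in $U_{x^+}$.

Distinct canonical states are separated by a formula. If $y\notin R_b(x)$, there is a formula $\theta$ such that $\Box_b\theta$ holds at $x$ and $\theta$ fails at $y$. Taking finite intersections secures the first two conditions. For the third, go through the states $x$ with $\rho(x)>0$ in order of increasing $\rho(x)$, and remove from $U_x$ the states without an $a_x$-successor in $U_{x^+}$. The set stays definable and still contains $x$, and the first two conditions are preserved.

Give every state of $U_x$ the atoms assigned to $x$ and, if $x\in X$, the value $\rho(x)$. Make all atoms false elsewhere. Each atom now denotes a definable set. As $\Lambda$ is closed under substitution, the result is a $\Lambda$-model.

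The extended $\rho$ is a countdown. To see this, let $u\in U_x$ with $\rho(x)>0$. An $a_x$-successor of $u$ that satisfies $p_{\kappa(x^+)}$ lies in some $U_y$ with $y\in X$ and $\kappa(y)=\kappa(x^+)$. By condition 2, $y$ is a member of $c_x$, so $y=x^+$ by Lemma 10. By condition 3, such a successor exists.

The values of $\rho$ on $V(h)$ are the $t<m$ with $\sigma_t=1$, and each is attained at a member of the hub. By Lemma 12, the trace of $\upsilon$ at $s$ begins with $\sigma_0\dots\sigma_{m-1}$.

Since $m$ was arbitrary, every finite subset of
$$\{[\upsilon]^t\upsilon:\sigma_t=1\}\cup\{\neg[\upsilon]^t\upsilon:\sigma_t=0\}$$
is satisfiable in a $\Lambda$-model. The announcement-free translation of this set is therefore $\Lambda$-consistent, and so it holds at a state of the canonical model. This proves (i). ∎

Frames and their logics can behave differently. A disjoint union of finite belief frames containing larger and larger spiders has no unstable formula. Yet $\upsilon$ realizes every finite initial sequence on it, so its logic falls under (i).

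## 8 Knowledge and truthful announcements

Ågotnes et al. (2018, Section 7) also ask whether repeated *truthful* announcement of one formula can keep a second formula switching on an S5 model, and they give an example. We can say on which frames this is possible. As long as the actual state is alive, deleting arrows and deleting states give bisimilar results at that state. Our lemmas therefore apply.

**Proposition 20.** *Let $F$ be an S5 frame.*

1. *If $F$ contains an infinite spider, then for every $\sigma\in\{0,1\}^\omega$ there is a pointed model on $F$ in which $r\vee\delta$ can be truthfully announced forever, while the successive values of $\beta$ form $\sigma$.*
2. *Otherwise, in every pointed model on $F$, the value of every formula is eventually constant along every sequence of truthful announcements that uses finitely many atoms in total.*

*Proof.* For the first item, take the valuation from the proof that (c) implies (b). The formula $r\vee\delta$ is always true at $s$, and Lemma 12 applies to it. The second item follows from Lemmas 14, 15 and 16. ∎

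The second item covers repeatedly announcing *whether* $\varphi$. Ågotnes et al. conjectured that the value of $\varphi$ then always stabilizes. We have shown that it does on frames without infinite spiders. We make no claim about that conjecture on other frames.

## 9 Conclusions

On belief frames, infinite oscillation has a single cause, and one formula can exploit that cause wherever it occurs. Excluding a finite spider bounds the number of switches, and a doubly exponential bound cannot be avoided.

A spider is necessary for instability on every frame, but its sufficiency needs both introspection conditions. The frame $(\mathbb N,<)$ is transitive and contains an infinite spider. For any valuation of finitely many atoms, all sufficiently large numbers with the same atoms are bisimilar, so by Lemma 16 no formula is unstable. For a euclidean example on $\mathbb N$, let $R_a(i)$ consist of all odd numbers if $i$ is odd, and of the odd numbers above $i$ if $i$ is even. Define $R_b$ with the parities exchanged. Disjoint intervals again form an infinite spider, while all sufficiently large numbers with the same parity and the same atoms are bisimilar.

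We leave three questions open. Which arbitrary Kripke frames have unstable formulas? What replaces the spider when the announcement may mention common belief? And what is the exact order of the top exponent, between $m$ and $m^3$, in Propositions 7 and 8?
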